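# How Long Can a Pooled Adaptive Trial Be? Inference for Longitudinal Data up to a Nearly Linear Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning algorithm that pools data across the $n$ users of a longitudinal trial makes their trajectories dependent. Existing confidence intervals for population parameters in such trials hold the number of decision times $T$ fixed. We determine, up to logarithmic factors, how large $T$ can be when the algorithm is smooth and the users' dynamics are arbitrary. The fixed-horizon theory can fail once $T$ is of order $\log n$, when its estimand can become impossible to estimate. Inference about the policies actually deployed remains possible for exponentially longer. We reweight each user by a leave-one-out likelihood ratio of the treatment assignments, and prove a finite-sample normal approximation that needs no mixing, no stability of the feedback loop, and no convergence of the policies. It applies whenever $T=o(\sqrt n)$. If an observable operator norm is bounded, it gives intervals of length $O(n^{-1/2})$ for all $T=o(n/\log^4n)$. Consistent estimation is possible whenever $T=o(n)$, and impossible in general once $T\ge Cn\log^2n$.

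## 1 Introduction

Digital intervention trials often assign treatments with an algorithm that learns from all participants at once. Zhang, Janson and Murphy (2022), henceforth ZJM, showed how to analyze such a trial without modeling the users. As $n\to\infty$ with $T$ fixed, the learned policies approach deterministic *target policies*. Z-estimators are then asymptotically normal around the parameter $\theta^*$ that these policies define, with an *adaptive sandwich* variance.

These trials are long, however. The simulations in ZJM take $T=50$ with $n$ between 50 and 500, while constants in their proofs grow exponentially with $T$. Exponential growth can really occur. Sampling error changes a policy, the policy changes later outcomes, and those outcomes change the next policy. This loop can turn an error of size $n^{-1/2}$ into one of constant size in $O(\log n)$ steps. Whether it does depends on the unknown delayed effects of treatment, so the designer cannot rule it out.

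We ask what can be inferred from a long trial without assuming that the loop is stable.

### 1.1 Our Contribution

Let $\theta^\circ$ be the population parameter under the sequence of policies that the trial deployed.

1. **Normal Inference over Long Horizons.** Replaying the algorithm on the logged data with each user withheld gives an $n\times n$ matrix $L$. We weight users by the exponentials of its negated column sums, and apply $I-L$ to the residuals in the sandwich formula. The resulting statistic is asymptotically normal for every smooth algorithm when $T=o(\sqrt n)$. It is also asymptotically normal when $\Lambda^2T\log^4n=o(n)$, where $\Lambda$ is the norm of the algorithm's influence matrix. The interval for $\theta^\circ$ has length $O_P(\Lambda/\sqrt n)$ (Theorems 5.2 and 5.3).

2. **The Limits on the Horizon.** The parameter $\theta^*$ can be impossible to estimate at $T=\lceil2\log n\rceil$. Even if $\theta^*=\theta^\circ$, the ordinary estimator can have bias much larger than $n^{-1/2}$ as soon as $T/\log n\to\infty$. In contrast, $\theta^\circ$ can always be estimated consistently if $T=o(n)$, and this is sharp up to a factor $\log^2n$ (Theorems 5.1 and 6.1).

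3. **No Loss under Stable Feedback.** For a smaller polynomial range of $T$, a partial correction is valid without stability. It agrees asymptotically with the ordinary analysis when $(I-L)^{-1}$ is of moderate size (Theorem 5.4).

## 2 Preliminaries

We use the sampling model of ZJM. At each time $t\le T$, each of $n\ge4$ users has a state, receives an action from a finite set, and produces an outcome. Let $O_i$ contain all potential states and outcomes of user $i$, indexed by that user's actions so far. The $O_i$ are i.i.d. with an unknown law $\mathcal P$, which we call the environment. The *record* $Z_i=(O_i,A_{i,1:T})$ determines the observed trajectory $H_i$.

The algorithm is a known rule that maps the histories before time $t$ of a set of users to a policy. A policy gives positive probabilities to the actions, as a function of a user's own history and current state. For $B\subset[n]$, let $\pi_t^B$ be the policy obtained by withholding the users in $B$ and leaving all other logged data unchanged. The trial uses $\pi_t=\pi_t^\varnothing$ and randomizes users independently at each time.

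Write $\pi_t^B(z)$ for the probability given to the action that record $z$ takes at time $t$. Let $Q$ be the product of $\mathcal P$ and counting measure on action sequences, and put

$$\Pi^B(z)=\prod_{t\le T}\pi_t^B(z),\qquad dP^B=\Pi^B\,dQ,\qquad \mathcal W^B=\prod_{l\notin B}\Pi^B(Z_l).$$

We drop the superscript $\varnothing$ and abbreviate $\{i,j\}$ to $ij$. Thus $P$ is the law of a new user treated with the deployed policies, and $\mathcal W$ is the density of $(Z_1,\dots,Z_n)$ with respect to $Q^n$. We write $PF=\int F\,dP$, and use $\mathbb E$ for expectation over the trial.

Norms are Euclidean for vectors and operator norms for matrices. The horizon, environment and algorithm may all vary with $n$. Finally, put

$$D_iF^B=F^B-F^{B\cup\{i\}},\qquad \delta=\sqrt T/n,\qquad\kappa=T/n.$$

All differences below involve at most three withheld users in total.

## 3 Problem Statement

### 3.1 Inference Objective

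Given an estimating function $\psi$ of fixed dimension, the estimand $\theta^\circ$ solves $P\psi(\cdot\,;\theta)=0$. It describes the population under the intervention that was delivered. It is a data-adaptive parameter in the sense of Hubbard et al. (2016). If the root does not depend on the policies, as under a correctly specified model, then $\theta^\circ=\theta^*$.

We let $\psi$ depend on the assignment probabilities, an extension that ZJM list as future work.

**Definition 3.1 (Regular Family).** A family of functions $F^B(z)$, $|B|\le3$, is *regular* if $F^B$ depends on the trial only through the records outside $B$ and, for all data and all $z$,

$$|F^B|\le C,\qquad|D_iF^B|\le C\delta,\qquad|D_iD_jF^B|\le C\delta^2\quad(i\ne j).$$

It is *centered* if $P^BF^B=0$ for every $B$.

**Condition 3.1 (Estimating Function).** On a convex open set $\Theta$, each $\psi^B(h;\cdot)$ is the gradient of a concave function. The family $\psi^B$ and its first three $\theta$-derivatives are regular, uniformly in $\theta$. Moreover $-P^B\partial_\theta\psi^B\succeq I/C$ on $\Theta$, and $P^B\psi^B$ has a root $\theta^B$ at distance at least $1/C$ from the boundary.

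This covers nondegenerate linear and logistic regression on bounded data, with $\psi$ averaged over time. It also covers excursion effects (Boruvka et al., 2018). For actions $\pm1$, bounded outcomes $Y_t$, and probabilities bounded below, take $\psi^B=T^{-1}\sum_tA_tY_t/\pi_t^B-\theta$.

### 3.2 Assumptions on the Algorithm

**Condition 3.2 (Smooth Pooling).** There is a constant $\rho$ such that, for all data, all $t,z$, and $i\neq j$,

$$|D_i\log\pi_t^B(z)|\le\rho/n,\qquad|D_iD_j\log\pi_t^B(z)|\le\rho/n^2.$$

This condition concerns the algorithm applied to a fixed log. It does not limit how much one user's outcomes can alter the later course of the trial.

Define the $nT\times n$ *influence matrix* $\mathcal L$ by its entries

$$\lambda_{lt,j}=\log\{\pi_t(Z_l)/\pi_t^j(Z_l)\}.$$

With $q=2\lceil\log n\rceil$, let $\Lambda=1+(\mathbb E\|\mathcal L\|^{2q})^{1/(2q)}$. The Frobenius bound gives $\Lambda\le1+\rho\sqrt T$.

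**Remark 3.1 (Algorithms Based on Averages).** Suppose $\pi_t^B(z)=p_t(z;\bar\phi_t^B)$, where $\bar\phi_t^B$ averages a vector $\phi_t$ of bounded norm over the users outside $B$. Suppose also that $\log p_t(z;\cdot)$ has bounded gradient and Hessian. An example is softmax sampling from a pooled ridge regression on bounded data, with penalty proportional to the number of observations.

The identity $D_j\bar\phi_t^B=(\phi_t(H_j)-\bar\phi_t^B)/(n-|B|-1)$ and Taylor's theorem give Condition 3.2. They also give

$$\|\mathcal L\|^2\le C(\|\hat\Sigma_\phi\|+\delta^2),\tag{3.1}$$

where $\hat\Sigma_\phi$ is the sample covariance, across users, of the stacked vector $(\phi_1,\dots,\phi_T)$. So $\Lambda^2$ reflects how persistently the algorithm relies on the same user characteristics. It can be of order $T$, as with cumulative regression on heterogeneous users.

## 4 Related Work

The closest work is ZJM. Zhang et al. (2024) show that standard estimators need not converge when the policies are not replicable, and give guarantees when they are. Both papers fix $T$. Ganesaraman and Kosorok (2026) study pooled V-learning under Markov dynamics and linear value functions. They prove normality for a fixed number of batches and consistency for a growing number. Methods for bandit data allow long runs but restrict carryover between decisions (Hadad et al., 2021; Guo and Xu, 2026; Praharaj et al., 2026).

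A pooled trial is a mean-field particle system. Gaussian limits that are uniform in time are known for such systems under stability assumptions (Bourguin and Spiliopoulos, 2026). We instead view the trajectories as a Gibbs field, as Ben Arous and Brunaud (1990) do for diffusions.

The idea that conditional centering restores normality in every phase of a Gibbs field is due to Comets and Janžura (1998). Deb (2025) extends it to dense interactions with bounded absolute row sums. Here the row sums can be of order $T$, and the conditional means depend on the unknown environment. The work lies in finding an observable centering and variance, and in controlling them as $T$ grows.

Our weights use treatment randomization much as randomized selective inference uses added noise (Tian and Taylor, 2018; Rasines and Young, 2023). The double centering in Lemma B.1 is familiar from the analysis of stable algorithms (Feldman and Vondrák, 2018). Our counterexamples combine urn-type instability (Hill et al., 1980) with overfitting and tracing constructions from adaptive data analysis and privacy (Blum and Hardt, 2015; Dwork et al., 2015).

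## 5 Main Results

Define

$$L_{lj}=\sum_{t\le T}\lambda_{lt,j},\qquad G=I-L,\qquad w_j=\exp\Big(-\sum_{l}L_{lj}\Big).$$

Let $\hat\theta$ solve $\sum_jw_j\psi(H_j;\theta)=0$, and let $\hat\Omega$ be the $w$-weighted average of $-\partial_\theta\psi(H_j;\hat\theta)$. For a fixed contrast $a$, put

$$\hat r_j=a^\top\hat\Omega^{-1}\psi(H_j;\hat\theta),\qquad\hat\sigma^2=\|G\hat r\|^2/n.$$

The proposed interval for $a^\top\theta^\circ$ is $a^\top\hat\theta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$. We write $\tilde\theta$ and $\tilde r$ for the ordinary estimator and residuals, which use unit weights.

### 5.1 Ideas Behind the Proof

The treatments given to other users are noisy measurements of user $j$'s data. Conditioning on the other records therefore tilts the law of $Z_j$. The tilt involves only assignment probabilities, and $w_j$ removes it. For every centered family $g$,

$$\mathbb E[w_jg^j(Z_j)\mid Z_{-j}]=0.\tag{5.1}$$

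We never need to follow a perturbation forward through the feedback loop. We compare only the logged data with the same data minus a few users.

The variance of the sum of the terms in (5.1) is governed by the second differences of $\log\mathcal W$. A discrete form of the information identity shows that the resulting interaction matrix is close to $G^\top G$. Stein's method then gives normality after division by the random scale $\|Gr\|$, which need not converge.

### 5.2 Formal Statement of Results

Condition 3.2 is assumed throughout Section 5. Constants depend only on the contrast, the dimension of $\theta$, and the constants in the conditions and in Definition 3.1.

**Theorem 5.1 (Consistency).** If $T\le n$ and $F$ is regular, then

$$\mathbb E\Big(\frac1n\sum_iF(Z_i)-PF\Big)^2\le CT/n.$$

If Condition 3.1 holds and $T=o(n)$, then $\tilde\theta-\theta^\circ=O_P(\sqrt{T/n})$.

The error of the normal approximation is

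$$\varepsilon=\sqrt{T/n}\,\min\{\Lambda\log^2n,\ \sqrt T\}.$$

**Theorem 5.2 (Normal Approximation).** Suppose $\varepsilon\le1$. Let $g$ be centered and regular, and put $r_j=g(Z_j)$. For $0<s\le1$ and an independent standard normal $\zeta$, let

$$W_s=\frac{\sum_jw_jr_j+s\sqrt n\,\zeta}{(\|Gr\|^2+s^2n)^{1/2}}.$$

For every 1-Lipschitz $h$ and every regular family $V$ that is constant in $z$,

$$\big|\mathbb E[\{h(W_s)-\mathbb Eh(\zeta)\}V]\big|\le C\varepsilon/s^3.$$

The auxiliary $\zeta$ lets us state the bound without a lower bound on the variance, and is not used by the procedure. Taking $V=1$ bounds the Wasserstein distance to normality. Other choices of $V$ show that the pivot is asymptotically independent of quantities such as $\theta^\circ$.

**Theorem 5.3 (Confidence Intervals).** Assume Condition 3.1 and $\varepsilon\to0$. Then $\hat\sigma=O_P(\Lambda)$, and the following hold.

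1. If $1/\hat\sigma=O_P(1)$, then $\sqrt n\,a^\top(\hat\theta-\theta^\circ)/\hat\sigma\Rightarrow N(0,1)$.
2. In all cases, replacing $\hat\sigma^2$ by $\hat\sigma^2+s^2$, for any fixed $s>0$, gives asymptotic coverage at least $1-\alpha$.
3. Let $\Omega=-P\partial_\theta\psi(\cdot\,;\theta^\circ)$ and $g=a^\top\Omega^{-1}\psi(\cdot\,;\theta^\circ)$. Then $\hat\sigma^2\ge\operatorname{Var}_P\{P(g\mid O)\}-o_P(1)$.

By part 3, the hypothesis of part 1 holds whenever the between-user variance stays away from zero. Since the environment may vary with $n$, these conclusions are uniform over environments.

**Remark 5.1 (Sharpness).** Without a bound on $\Lambda$, the range $T=o(\sqrt n)$ cannot be enlarged for this statistic. Appendix E gives a non-normal limit at $T\sim\sqrt n$.

### 5.3 Cases in which the Correction Can Be Reduced

When $\Lambda$ is large, the full correction can be costly. We can instead correct only along the directions in which $G$ is nearly singular. For $0<\mu\le1$, put

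$$\Upsilon=\mu^2(\mu^2I+GG^\top)^{-1},\qquad\tilde v=\tilde r-L\Upsilon\tilde r.$$

**Theorem 5.4 (Partial Correction).** Assume Condition 3.1 and $T^{3/2}/(\mu^2\sqrt n)\to0$. Parts 1–3 of Theorem 5.3 hold for the estimator $a^\top\tilde\theta+n^{-1}\sum_i\tilde v_i$, with variance estimate $\|\tilde v\|^2/n$.

Suppose also that $\|G^{-1}\|=O_P(K_n)$, where $K_n\ge1$ and $\mu K_n\sqrt T\to0$. Then this estimator and its standard error differ from the ordinary ones by $o_P(n^{-1/2})$.

In particular, the ordinary sandwich analysis is valid for $\theta^\circ$, in the sense of parts 1–3, whenever $\|G^{-1}\|=O_P(K_n)$ and $T^5K_n^4=o(n)$.

## 6 Examples and Lower Bounds

Let the actions be $\pm1$, let outcomes lie in $[-1,1]$, and take $\psi=f-\theta$ with $|f|\le1$. Consider the softmax algorithm that starts with a fair coin and then uses

$$\pi_t(\pm1)=\tfrac12\{1\pm\tanh(3\bar Y_{t-1})\},\tag{6.1}$$

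where $\bar Y_{t-1}$ is the previous outcome averaged over users. It satisfies Condition 3.2. It also satisfies the conditions that ZJM place on the algorithm, once the link is flattened outside the range of the data.

**Theorem 6.1 (Limits on the Horizon).** For algorithm (6.1), suitable $f$, and large $n$, the following hold.

1. *The target parameter is not estimable.* At $T=\lceil2\log n\rceil$, there are two environments whose trial laws are within $n^{-1/2}$ in total variation, with $\theta^*\ge1/8$ in one and $\theta^*\le-1/8$ in the other. For every $c>0$, the same occurs at some $T\le n^c$ for a softmax algorithm of fixed steepness based on cumulative least squares.
2. *A correction is necessary.* If $T/\log n\to\infty$ and $T\le n$, there is an environment with $\Lambda\le C$ in which the parameter is zero under every policy in the class. Nevertheless,
$$\mathbb E[\sqrt n\,\tilde\theta]\ge c\sqrt{T/\log n},\qquad\operatorname{Var}(\sqrt n\,\tilde\theta)\le C.$$
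3. *The deployed parameter is not estimable.* If $T\ge Cn\log^2n$, there are two environments whose trial laws are within $1/n$ in total variation, with $\theta^\circ=0$ in one and $\theta^\circ\ge1/2$ in the other.

In part 2, $\theta^*=\theta^\circ=0$ is policy invariant in the sense of ZJM. The standard and adaptive sandwich variances therefore coincide and are at most one, so intervals around $\tilde\theta$ based on that variance have coverage tending to zero. On the same data, Theorem 5.3 gives valid intervals of length $O_P(n^{-1/2})$ for all $T=o(n/\log^4n)$.

## 7 Discussion

For smooth pooling algorithms and unrestricted users, the horizon for consistent estimation is linear in $n$ up to logarithms. Normal inference at the usual rate reaches nearly the same horizon when $\Lambda$ is bounded.

The results have limitations. We assume bounded estimating functions and one more order of smoothness than ZJM, which excludes hard clipping and standard Thompson sampling. If $\Lambda^2\asymp T$ and $\sqrt n\lesssim T\ll n$, we obtain only the error bound of Theorem 5.1. We do not claim that our intervals have optimal length, and we have not studied their small-sample behavior. For trials with many more decision times than users, Theorem 6.1 shows that further assumptions are unavoidable.

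### Overview of Appendices

- **Appendix A** bounds the effects of withholding users.
- **Appendix B** gives the centering identity and the Stein bound.
- **Appendix C** proves Theorems 5.1–5.3.
- **Appendix D** proves Theorem 5.4.
- **Appendix E** proves Theorem 6.1 and Remark 5.1.

## References

- Ben Arous, G. and Brunaud, M. (1990). Méthode de Laplace: étude variationnelle des fluctuations de diffusions de type "champ moyen". *Stochastics* 31.
- Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.
- Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. (2018). Assessing time-varying causal effect moderation in mobile health. *JASA* 113.
- Bourguin, S. and Spiliopoulos, K. (2026). Uniform-in-time quantitative fluctuations of large scale interacting particle systems. arXiv:2605.03057.
- Chen, L., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.
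- Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35.
- Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.
- Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.
- Feldman, V. and Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *NeurIPS*.
- Ganesaraman, A. and Kosorok, M. (2026). Online V-learning with adaptive longitudinal data. arXiv:2611.32947.
- Guo, Y. and Xu, Z. (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- Hill, B., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Ann. Probab.* 8.
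- Hubbard, A., Kherad-Pajouh, S. and van der Laan, M. (2016). Statistical inference for data adaptive target parameters. *Int. J. Biostat.* 12.
- Pisier, G. (2000). An inequality for $p$-orthogonal sums in non-commutative $L_p$. *Illinois J. Math.* 44.
- Praharaj, S., Chang, C.-Y., Khamaru, K. and Zhang, K. (2026). Bandit simulation for average reward inference. arXiv:2606.00913.
- Rasines, D. and Young, G. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.
- Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.
- Zhang, K., Closser, N., Trella, A. and Murphy, S. (2024). Replicable bandits for digital health interventions. arXiv:2407.15377.
- Zhang, K., Janson, L. and Murphy, S. (2022). Statistical inference after adaptive sampling for longitudinal data. arXiv:2202.07098.

## Appendix A: Effects of Withholding Users

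In Appendices A–D, $T\le n$. We write $X=O(x)$ if $(\mathbb E\|X\|^p)^{1/p}\le C_px$ for every fixed $p$, uniformly over user indices. We write $O_2(x)$ if this holds for $p=2$. Products are handled by Hölder's inequality.

Martingales refer to the filtration that first reveals all $O_i$ and then reveals the assignments in order of time and user. Since $\Lambda\le C\sqrt T$,

$$\Lambda^2/\sqrt n\le C\Lambda\sqrt\kappa\le C\varepsilon.$$

Also, $\varepsilon\le1$ implies $\kappa\log n\le C$.

**Lemma A.1 (Likelihood Ratios).**

1. Surely, $|D_i\log\Pi^B|\le\rho\kappa$ and $|D_iD_j\log\Pi^B|\le\rho\delta^2$. At each $Z_l$,
$$D_i\log\Pi^B=O(\delta),\qquad D_i\Pi^B/\Pi=O(\delta),\qquad D_iD_j\Pi^B/\Pi=O(\delta^2).$$
2. If $F$ is regular, so are $P^BF^B$ and $P^B(F^B\mid O)$.
3. Let $\gamma=L^\top\mathbf1$. Then $\gamma_j=O(\sqrt\kappa)$ and $w_j=1-\gamma_j+O(\kappa)$. If $\varepsilon\le1$, then $\max_jw_j=O(1)$.
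4. For $i\ne j$ there are martingale differences $N_{lt,ij}$, bounded by $C/n^2$, such that
$$D_iD_j\log\pi_t(Z_l)=-\lambda_{lt,i}\lambda_{lt,j}+N_{lt,ij}+O(n^{-3}).\tag{A.1}$$

*Proof.* The sure bounds follow by summing Condition 3.2. In particular, all ratios $\Pi^B/\Pi$ are bounded above and below.

The variable $x=D_i\log\pi_t^B(Z_l)$ is bounded by $\rho/n$, and $e^{-x}$ has mean one if the action is drawn from $\pi_t^B$. So $x$ has mean $O(n^{-2})$ under $\pi_t^B$. The same holds under $\pi_t$, because $\pi_t/\pi_t^B=1+O(1/n)$. Azuma's inequality gives $D_i\log\Pi^B(Z_l)=O(\delta)$, and expanding the exponential finishes part 1.

The same argument applies to a new record drawn from $P$, conditionally on its potential outcomes and on any trial data. Part 2 follows from $P^BF^B=P(F^B\Pi^B/\Pi)$, its conditional version, and the product rule for differences.

Summing over all $nT$ assignments gives $\mathbb Ee^{p|\gamma_j|}\le2e^{C\kappa(p+p^2)}$ for all $p>0$, and $\gamma_j=O(\sqrt\kappa)$. This proves part 3; for the maximum, take $p\ge\log n$ of order $\log n$.

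For part 4, let $\Delta$ be the left side of (A.1), and let $x=\lambda_{lt,i}$ and $y=\lambda_{lt,j}$. The variable

$$N_{lt,ij}=\frac{D_iD_j\pi_t}{\pi_t}(Z_l)=e^{-x-y}(e^\Delta-1)+(1-e^{-x})(1-e^{-y})$$

has conditional mean zero, since each policy sums to one. It equals $\Delta+xy+O(n^{-3})$. ∎

Define the *interaction matrix* by $\Gamma_{ii}=1$ and

$$\Gamma_{ij}=1-\frac{\mathcal W\,\mathcal W^{ij}}{\mathcal W^i\mathcal W^j}\quad(i\ne j).$$

Let $J=\mathcal L^\top\mathcal L$. A subscript $-i$ removes coordinate $i$, or row and column $i$. Let $L^{(i)}$ be the version of $L$ computed without user $i$, so that $L^{(i)}_{lj}=D_j\log\Pi^i(Z_l)$ for $l,j\ne i$.

**Lemma A.2 (Factorization of the Interaction).** Surely, $\|\Gamma\|\le CT$. If $\varepsilon\le1$, then

$$L=O(\Lambda),\qquad\Gamma=G^\top G+O(\varepsilon),\qquad\sum_{j\ne i}\Gamma_{ij}^2=O(\Lambda^2\kappa),$$

$$L_{-i}-L^{(i)}=O(\Lambda\delta),\qquad(L^\top L-J)_{ij}=O(\sqrt n\,\delta^2).$$

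*Proof.* **Step 1: expanding $\Gamma$.** For $i\ne j$,

$$D_iD_j\log\mathcal W=L_{ij}+L_{ji}+\sum_{l\ne i,j}\sum_tD_iD_j\log\pi_t(Z_l).$$

This is surely at most $C\kappa$ in absolute value, which gives the first claim. By (A.1) and Azuma's inequality it equals $L_{ij}+L_{ji}-J_{ij}+O(\sqrt\kappa/n)$.

The quadratic remainder from exponentiating is at most $CJ_{ij}^2+O(\delta^2)$. We have $\sum_jJ_{ij}^2\le\|J\|J_{ii}\le\rho^2\kappa\|J\|$. This gives the bound on $\sum_{j\ne i}\Gamma_{ij}^2$.

Now bound the symmetric matrix $(J_{ij}^2)$ by its largest row sum, and the other off-diagonal remainders in Frobenius norm. The diagonal entries of $L$ and $J$ are surely at most $C\kappa$. Hence

$$\Gamma=I-L-L^\top+J+O(\sqrt\kappa+\Lambda^2\kappa).\tag{A.2}$$

**Step 2: comparing $J$ with $L^\top L$.** Let $\lambda'_{lt}\in\mathbb R^n$ be row $(l,t)$ of $\mathcal L$ minus its conditional mean, and define $L'$, $\mathcal L'$ and $J'$ from these rows. Each entry changes by at most $C/n^2$. Therefore $\|L-L'\|+\|J-J'\|\le C\kappa$.

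With $m_{lt}=\sum_{u<t}\lambda'_{lu}$,

$$L'^\top L'-J'=M+M^\top,\qquad M=\sum_{t,l}m_{lt}\lambda_{lt}'^\top.$$

The summands of $M$ are martingale differences. Burkholder's inequality gives $M_{ij}=O(\sqrt n\,\delta^2)$. Removing the primes changes each entry of $L'^\top L'-J'$ by $O(n\delta^3+\delta^2)$. This proves the entrywise claim, and the Frobenius bound gives $M=O(T/\sqrt n)$.

For a second bound we use the noncommutative Burkholder–Gundy inequality, whose constant is $O(q)$ for even $q$ (Pisier, 2000). For our $q$, the Schatten $q$-norm and the operator norm on $n\times n$ matrices agree within a constant. So matrix martingale differences $X_k$ satisfy

$$\Big(\mathbb E\Big\|\sum X_k\Big\|^q\Big)^{1/q}\le Cq\Big(\mathbb E\Big\|\sum X_kX_k^\top\Big\|^{q/2}+\mathbb E\Big\|\sum X_k^\top X_k\Big\|^{q/2}\Big)^{1/q}.$$

Apply this first to the matrix $L'_{<t}$ with rows $m_{lt}$. Its two square sums are bounded by $C\kappa I$ and $J'$, so its $L^q$ norm is at most $Cq\Lambda$. For $M$, the square sums are bounded by

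$$\frac Cn\sum_tL_{<t}'^\top L'_{<t}\qquad\text{and}\qquad\max_{l,t}\|m_{lt}\|^2J'.$$

Each coordinate of $m_{lt}$ is sub-Gaussian with scale $C\delta$, and $nT\le n^2$. Thus $\max_{l,t}\|m_{lt}\|$ has $L^{2q}$ norm at most $C\sqrt{q\kappa}$. It follows that $M=O(q^2\Lambda\sqrt\kappa)$.

The two bounds together give $M=O(\varepsilon)$. Hence $L'$ and $L$ are $O(\Lambda)$, and $L^\top L-J=O(\varepsilon)$. With (A.2), this proves the factorization.

**Step 3: withholding one user.** By (A.1), the $(l,j)$ entry of $L_{-i}-L^{(i)}$ is $-\sum_t\lambda_{lt,i}\lambda_{lt,j}+O(\delta/n)$. By Cauchy–Schwarz in $t$, the first part has operator norm at most $\rho\delta\|\mathcal L\|$. The second has Frobenius norm $O(\delta)$. ∎

## Appendix B: Conditionally Centered Sums

**Lemma B.1 (Centering and Second Moments).** Let $\mathcal I\subset[n]$. For $B\subset\mathcal I$ of size one or two, let $K^B$ be a function determined by the records outside $B$, with $K^B/\Pi^B$ bounded and $\int K^B\,dQ=0$. Put

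$$X_j=\frac{\mathcal W^j}{\mathcal W}K^j(Z_j)=w_j\frac{K^j}{\Pi^j}(Z_j).$$

Then $\mathbb E[X_j\mid Z_{-j}]=0$. If, at $Z_j$, we have $K^j/\Pi=O(x)$ and $D_kK^j/\Pi=O(x\delta)$, then

$$\mathbb E\Big(\sum_{j\in\mathcal I}X_j\Big)^2\le Cx^2n\,(\mathbb E\|\Gamma\|^2)^{1/2}.$$

*Proof.* The data have density $\mathcal W$, and $\mathcal W^j$ does not involve $Z_j$. Integrating first over $Z_j$ proves the centering. For $j\ne k$,

$$\mathbb E[(1-\Gamma_{jk})X_jX_k]=\int\mathcal W^{jk}K^j(z_j)K^k(z_k)\,dQ^n.$$

We may subtract $K^{jk}(z_j)$ from $K^j(z_j)$, since the change vanishes on integrating over $z_k$. We may then subtract $K^{jk}(z_k)$ from $K^k(z_k)$, since that change vanishes on integrating over $z_j$.

Also, $\mathcal W^{jk}/\mathcal W\le Cw_jw_k/\{\Pi(Z_j)\Pi(Z_k)\}$. The integral is therefore $O(x^2\delta^2)$. Summing, with $X_j=0$ outside $\mathcal I$, gives

$$\mathbb E\Big(\sum_jX_j\Big)^2=\mathbb E[X^\top\Gamma X]+O(x^2T).$$

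The claim follows from $X=O(x\sqrt n)$, $\|\Gamma\|\ge1$ and $T\le n$. ∎

**Lemma B.2 (Stein Bound).** Let $X,v\in\mathbb R^n$ and $S\in\mathbb R$ be bounded functions of the records, with $\mathbb E[X_i\mid Z_{-i}]=0$. Let $S_i$ and $v^{(i)}\in\mathbb R^{n-1}$ be functions of $Z_{-i}$. Put $d_i=S-S_i$ and $\nu^2=\|v\|^2+n$.

For $s,\zeta,h,V$ as in Theorem 5.2, the variable $W=(S+s\sqrt n\zeta)/(\|v\|^2+s^2n)^{1/2}$ satisfies

$$|\mathbb E[\{h(W)-\mathbb Eh(\zeta)\}V]|\le Cs^{-3}\,\mathbb E(R_1+R_2+R_3+R_4),$$

where

$$R_1=\frac{|S-\sum X_i|+\delta\sum|X_i|}{\sqrt n},\qquad R_2=\frac{|X^\top d-\|v\|^2|}{\nu^2},$$

$$R_3=\frac{\sum|X_i|d_i^2}{\nu^3},\qquad R_4=\frac1n\sum_i|X_i|\Big(\|v_{-i}-v^{(i)}\|+\frac{v_i^2}\nu\Big).$$

*Proof.* The equation $\varphi'(x)-x\varphi(x)=h(x)-\mathbb Eh(\zeta)$ has a solution with $\varphi,\varphi',\varphi''$ bounded by 2 (Chen et al., 2011, Lemma 2.4). Hence $(x\varphi)'=\varphi''-h'$ is bounded by 3.

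Let $\tau^2=\|v\|^2+s^2n$ and $F=\varphi(W)/\tau$. Define $\tau_i$ and $F_i$ in the same way from $S_i$ and $v^{(i)}$. As a function of $(S,\tau)$,

$$\partial_SF=\varphi'(W)/\tau^2,\qquad|\partial_S^2F|\le2/\tau^3,\qquad|\partial_\tau F|\le3/(s^2n).$$

Changing first $S$ and then $\tau$ gives

$$|F-F_i-\varphi'(W)d_i/\tau^2|\le d_i^2/\tau^3+3|\tau-\tau_i|/(s^2n).$$

Here $\tau\ge s\nu$ and $|\tau-\tau_i|\le\|v_{-i}-v^{(i)}\|+v_i^2/\tau$.

Since $\mathbb E[X_iF_iV^i]=0$ and $|V-V^i|\le C\delta$, we find that $\mathbb E[SFV]$ equals $\mathbb E[V\varphi'(W)X^\top d/\tau^2]$ up to $Cs^{-3}\mathbb E(R_1+R_3+R_4)$. Gaussian integration by parts gives $\mathbb E[s\sqrt n\zeta FV]=\mathbb E[V\varphi'(W)s^2n/\tau^2]$. Adding the two expressions compares $\mathbb E[VW\varphi(W)]$ with $\mathbb E[V\varphi'(W)]$, and the remaining error is controlled by $R_2$. ∎

## Appendix C: Proofs of the Main Results

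For a centered regular $g$, put $r_j=g(Z_j)$, $r_j^{(i)}=g^i(Z_j)$ and $X_j=w_jg^j(Z_j)$. By Lemma A.1,

$$X_j-r_j=O(\sqrt\kappa),\qquad\sum_jX_j-\sum_jw_jr_j=O(\sqrt T).\tag{C.1}$$

Apply Lemma B.1 with $K^B=\Pi^Bg^B$, and then Lemma A.2. This proves (5.1) and gives

$$\sum_jX_j=O_2(\sqrt{nT}),\qquad\text{and}\qquad\sum_jX_j=O_2(\Lambda\sqrt n)\ \text{ if }\varepsilon\le1.\tag{C.2}$$

### C.1 Proof of Theorem 5.2

By (C.1), it suffices to apply Lemma B.2 with $S=\sum_jX_j$ and $v=Gr$. Take

$$S_i=\sum_{j\ne i}\frac{\mathcal W^{ij}}{\mathcal W^i}(\Pi^{ij}g^{ij})(Z_j),\qquad v^{(i)}=(I-L^{(i)})r^{(i)}.$$

Define

$$U_{ij}=\frac{\mathcal W^j}{\mathcal W}D_i(\Pi^jg^j)(Z_j),\qquad U_i=\sum_{j\ne i}U_{ij}.$$

The $j$th term of $S_i$ is $(1-\Gamma_{ij})(X_j-U_{ij})$. We therefore have the exact identity

$$d_i=(\Gamma X)_i+U_i-\sum_{j\ne i}\Gamma_{ij}U_{ij}.$$

Each $U_{ij}$ is $O(\delta)$. Apply Lemma B.1 with $\mathcal I=[n]\setminus\{i\}$, $K^B=D_i(\Pi^Bg^B)$ and $x=\delta$. Together with the triangle inequality, this gives

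$$U_i=O_2(\varepsilon),\qquad U_i=O(\sqrt T).\tag{C.3}$$

By Lemma A.2 and Cauchy–Schwarz, $\sum_{j\ne i}\Gamma_{ij}U_{ij}=O(\Lambda\kappa)$. Thus, as vectors,

$$d=G^\top GX+U+O(\sqrt n\,\varepsilon),\qquad GX=v+O(\sqrt n\,\varepsilon).$$

We now bound the four terms. First, $\mathbb ER_1\le C\sqrt\kappa$. Next, $X^\top d-\|GX\|^2$ has mean absolute value at most $Cn\varepsilon$, so $\mathbb ER_2\le C\varepsilon$.

We have $\max_i|X_i|=O(1)$ and $G=O(\Lambda)$. Using both bounds in (C.3) gives $\mathbb E|X_i|U_i^2\le C\varepsilon\sqrt T$. Hence

$$\mathbb ER_3\le C(\Lambda^2/\sqrt n+\varepsilon\sqrt\kappa)\le C\varepsilon.$$

Finally,

$$v_{-i}-v^{(i)}=G_{-i}(r_{-i}-r^{(i)})-r_i(L_{li})_{l\ne i}-(L_{-i}-L^{(i)})r^{(i)}=O(\Lambda\sqrt\kappa).$$

Also $\sum_iv_i^2/\nu\le\|v\|=O(\Lambda\sqrt n)$. So $\mathbb ER_4\le C\varepsilon$. ∎

### C.2 Proofs of Theorems 5.1 and 5.3

**Lemma C.1 (Linearization).** Assume Condition 3.1, and let $\Omega^B=-P^B\partial_\theta\psi^B(\cdot\,;\theta^B)$. Then $g^B=a^\top(\Omega^B)^{-1}\psi^B(\cdot\,;\theta^B)$ is centered and regular.

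Consider any positive weights for which the weighted average of each regular $F$ is $PF+O_P(x)$, with $x\to0$. With probability tending to one, the weighted estimating equation has a unique root, and this root is $\theta^\circ+O_P(x)$. Its error in the contrast $a$ is the weighted average of the $r_j$, plus $O_P(x^2)$. The estimated residuals differ from the $r_j$ by $O_P(x)$, uniformly in $j$.

*Proof.* By Lemma A.1, $\Psi^B=P^B\psi^B$ and its derivatives are regular. Strong monotonicity of $-\Psi^B$ gives $\|D_i\theta^B\|\le C\delta$.

If $F^B(\theta)$ and its first two derivatives are regular, Taylor expansion at $\theta^B$ gives, surely,

$$D_iD_j\{F^B(\theta^B)\}=\partial_\theta F^B(\theta^B)\,D_iD_j\theta^B+O(\delta^2).$$

For $F=\Psi$ the left side vanishes, so $\|D_iD_j\theta^B\|\le C\delta^2$. The same display then shows that $\psi^B(\cdot\,;\theta^B)$ and $\Omega^B$ are regular. Products, and inverses of uniformly positive definite matrices, preserve regularity. This proves the first claim.

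The weighted average of $\psi$ has value $O_P(x)$ and derivative $-\Omega+O_P(x)$ at $\theta^\circ$, and its second derivative is bounded. With probability tending to one, it is therefore the gradient of a strongly concave function on a fixed ball around $\theta^\circ$. It has a root within $O_P(x)$, which is unique by concavity. Taylor expansion gives the remaining claims. ∎

*Proof of Theorem 5.1.* Apply (C.1) and the first bound in (C.2) to $g^B=F^B-P^BF^B$. Then apply Lemma C.1 with unit weights and $x=\sqrt\kappa$. ∎

*Proof of Theorem 5.3.* By Lemma A.1, $n^{-1}\sum w_j\to1$ in probability. By (C.1) and (C.2), Lemma C.1 applies with $x=\Lambda/\sqrt n$. Hence

$$\Big(\sum_jw_j\Big)a^\top(\hat\theta-\theta^\circ)=\sum_jw_jr_j+O_P(\Lambda^2),\qquad\sqrt n\,\hat\sigma=\|Gr\|+O_P(\Lambda^2).$$

Both remainders are $o_P(\sqrt n)$, and $\hat\sigma=O_P(\Lambda)$. Part 1 follows from Theorem 5.2 by letting $n\to\infty$ and then $s\to0$. For part 2, take $s'<\min(s,1)$ and note that

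$$\frac{|\sum w_jr_j|}{(\|Gr\|^2+s^2n)^{1/2}}\le|W_{s'}|+\frac{s'}s|\zeta|.$$

Let $n\to\infty$ and then $s'\to0$.

For part 3, put $\bar g^B=P^B(g^B\mid O)$ and $y_l=w_l\bar g^l(Z_l)$. Fix $j$. The function $K^B=\bar g^BD_j\Pi^B$ integrates to zero, because $\bar g^B$ does not depend on the actions. For $l\ne j$,

$$(D_j\Pi^l/\Pi^l)(Z_l)=L_{lj}+O(\delta^2).\tag{C.4}$$

Lemma B.1 with $x=\delta$ therefore gives $(L^\top y)_j=O_2(\varepsilon)$. For any random $u$ with $\|u\|\le\|r\|$,

$$\|r-Lu\|^2\ge2y^\top(r-Lu)-\|y\|^2=\sum_l(2\bar gg-\bar g^2)(Z_l)+O_P(n\varepsilon).\tag{C.5}$$

By Theorem 5.1, the right side is $nP\bar g^2+O_P(n\varepsilon)$. Take $u=r$. ∎

## Appendix D: Proof of Theorem 5.4

Put $\varepsilon_0=T/\sqrt n$ and $\eta=\sqrt T\varepsilon_0/\mu^2$. We may assume $\eta\le1$, so that $\varepsilon\le\varepsilon_0\le1$. Let

$$u=\Upsilon r,\qquad v=r-Lu,\qquad S=\mathbf1^\top v=\mathbf1^\top r-\gamma^\top u.$$

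Define $u^{(i)}$, $v^{(i)}$, $\gamma^{(i)}$ and $S_i$ in the same way from $L^{(i)}$ and $r^{(i)}$. We show that each term in Lemma B.2 has mean at most $C\eta$. Throughout, the rows and columns of $L$ are $O(\sqrt\kappa)$, while $L$ and $\gamma$ are $O(\sqrt T)$.

**Step 1: stability of $u$.** With $b=G^\top u/\mu$,

$$\begin{pmatrix}\mu I&G\\-G^\top&\mu I\end{pmatrix}\binom ub=\binom{\mu r}0.$$

The matrix is $\mu I$ plus a skew-symmetric matrix, so its inverse has norm at most $1/\mu$. Thus $\|u\|,\|b\|\le\|r\|\le C\sqrt n$. The two equations for coordinate $i$ show that $\mu u_i+b_i$ and $\mu b_i-u_i$ are $O(\sqrt T)$. Hence $u_i$, $b_i$ and $v_i$ are $O(\sqrt T)$.

We have $\|L_{-i}-L^{(i)}\|\le\rho\kappa$. So $(u_{-i},b_{-i})$ solves the system without user $i$ up to an error $O(\sqrt{\kappa T}+\kappa\sqrt n)=O(\varepsilon_0)$. Therefore

$$(u_{-i},b_{-i})-(u^{(i)},b^{(i)})=O(\varepsilon_0/\mu),\qquad v_{-i}-v^{(i)}=O(\mu\eta).\tag{D.1}$$

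**Step 2: centering.** Let $y=u+b/\mu=r+Lb/\mu$, so that $Gy=v$. Define

$$X_i=w_i\Big\{g^i+\mu^{-1}\sum_{k\ne i}b_k^{(i)}\frac{D_k\Pi^i}{\Pi^i}\Big\}(Z_i).$$

These variables are conditionally centered by Lemma B.1. By (C.4) and (D.1), $X_i=w_iy_i+O(\eta/\sqrt n)$. Using $w_i=1-\gamma_i+O(\kappa)$, we obtain

$$\sum_iX_i=S+O(\sqrt n\,\eta),\quad X_i=O(\sqrt T/\mu),\quad X-y=O(T/\mu),\quad X=O(\sqrt n/\mu).$$

With (D.1), these bound $R_1$ and $R_4$.

**Step 3: the increments.** The variables of Appendix C.1 satisfy $U_{ij}=r_j-r_j^{(i)}+L_{ji}r_j+O(\delta\sqrt\kappa)$. Thus

$$\mathbf1^\top r-\mathbf1^\top r^{(i)}=(G^\top r)_i+U_i+O(\varepsilon_0).$$

By (A.1) and the entrywise claim of Lemma A.2, $\gamma_j-\gamma_j^{(i)}=(G^\top L)_{ij}+O(\varepsilon_0/n)$ for $j\ne i$. The terms $\gamma_iu_i$ and $(G^\top L)_{ii}u_i$ are $O(\varepsilon_0)$. By (D.1), $\gamma^{(i)\top}(u_{-i}-u^{(i)})=O(\mu\eta)$. Combining these gives

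$$d_i=(G^\top v)_i+U_i+O(\mu\eta).$$

Since $y^\top G^\top v=\|v\|^2$, Step 2 and (C.3) give $\mathbb ER_2\le C\eta$.

Finally, $(G^\top v)_i/\nu=O(\sqrt\kappa)$ and $\mathbb E|X_i|U_i^2\le CT\varepsilon_0/\mu$. Hence $\mathbb ER_3\le C(\varepsilon_0/\mu+\eta)\le C\eta$.

**Step 4: conclusion.** Apply Lemma C.1 with unit weights and $x=\sqrt\kappa$. It gives $na^\top(\tilde\theta-\theta^\circ)=\mathbf1^\top r+O_P(T)$ and $\|\tilde r-r\|=O_P(\sqrt T)$.

Since $\mathbf1^\top\tilde r=0$, the corrected estimator has error $\{S+O_P(T)\}/n$. Also $\|\tilde v-v\|=O_P(T)$. Parts 1–3 now follow as in Appendix C.2, using (C.5) with $u=\Upsilon r$.

A singular value decomposition shows that $\|\Upsilon\tilde r\|\le\frac\mu2\|G^{-1}\tilde r\|$. Under the additional hypothesis, both $\|\tilde v-\tilde r\|$ and $\mathbf1^\top\tilde v$ are therefore $O_P(\mu K_n\sqrt{nT})=o_P(\sqrt n)$. ∎

## Appendix E: Proofs for the Examples

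### E.1 An Amplifying Environment

Use algorithm (6.1), and divide time into blocks of length $m=\lceil2\log n\rceil$. The first outcome in each block is a new independent fair sign $\xi$. Every other outcome equals the current action. The outcomes in different complete blocks are then i.i.d.

Within a block, let $x_1,\dots,x_m$ be the average outcomes. Given $x_t$, the value $x_{t+1}$ is an average of $n$ independent signs with mean $\tanh(3x_t)$. For $x\ge0$ we have $\tanh(3x)\ge2\min(x,1/4)$.

**Lemma E.1 (Amplification).** Let $b_i$ be the product of user $i$'s first and last outcomes in a block. For large $n$,

$$c/\sqrt n\le p:=\mathbb Eb_i\le1/\sqrt n,\qquad|\operatorname{Cov}(b_1,b_2)|\le C/n.$$

*Proof.* The function $h(x)=\mathbb E[x_m\mid x_1=x]$ is odd, and it is nondecreasing by monotone coupling.

Put $y_t=\min\{4(3/2)^{t-1}/\sqrt n,\,1/4\}$, so that $y_{m-1}=1/4$. If $x_t\ge y_t$, Hoeffding's inequality bounds the probability of $x_{t+1}<y_{t+1}$ by $e^{-ny_t^2/8}$. These bounds sum to less than $0.2$. Thus $h(x)\ge0.8\tanh(3/4)-0.2>0.3$ for $x\ge4/\sqrt n$.

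Later actions depend on the initial signs only through $x_1$, so $p=\mathbb E[x_1h(x_1)]$. The central limit theorem gives the lower bound, and $|h|\le1$ gives the upper bound.

Similarly, $\mathbb Eb_1b_2=\mathbb E[\xi_1\xi_2\tanh^2(3x_{m-1})]$. Since $\mathbb E[\xi_1\xi_2\mid x_1]=(nx_1^2-1)/(n-1)$, this is at most $2/(n-1)$ in absolute value. ∎

### E.2 Proof of Theorem 6.1

**Part 1.** Take one block, let $f$ be its last outcome, and give the initial signs mean $1/n$ or $-1/n$. The two trial laws have Hellinger affinity $(1-n^{-2})^{n/2}$, so their total variation distance is at most $n^{-1/2}$. Under the target policies, the means follow $x\mapsto\tanh(3x)$. They keep their sign and end with magnitude at least $\min(2^{m-1}/n,1/2)=1/2$.

For cumulative least squares, let $A_0$ be a baseline sign with mean $\pm1/n$, and let $Y_t=A_tA_{t-1}$. The action $A_1$ is fair. The action $A_{t+1}$ has mean $\tanh(k\hat\beta_t)$, where $\hat\beta_t$ is the pooled least squares slope, through the origin, of outcomes on actions up to time $t$. Let $f=T^{-1}\sum_tA_tY_t$.

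In the positive case, the target slopes $\beta_t$ are the averages of the nonnegative target means of $A_0,\dots,A_{t-1}$, and $\theta^*=\beta_T$. So $\beta_2=1/(2n)$, and $\beta_u\ge\beta_t/2$ for $t\le u\le2t$. For $t\ge2$,

$$\beta_{2t}\ge\frac{t-1}{2t}\tanh(k\beta_t/2)\ge\min(k\beta_t/16,\,1/8).$$

For $k>16$, we get $\beta_T\ge1/8$ at some $T\le4n^{1/\log_2(k/16)}$. Choose $k$ large. The negative case is symmetric, and the total variation bound is unchanged.

**Part 2.** Use fair signs and $K=\lfloor T/m\rfloor$ complete blocks. Let $b_{ik}$ be the variable of Lemma E.1 in block $k$. Put $\omega=K^{-1/2}$ and $f(H_i)=\sin(\omega\sum_kb_{ik})$.

For a new user under any fixed policies in the class, the $b_k$ are independent fair signs. The parameter is therefore zero. For a trial user,

$$\mathbb Ef(H_i)=\operatorname{Im}(\cos\omega+\mathrm ip\sin\omega)^K.$$

The power has modulus at least $1/2$, and its argument is asymptotic to $p\sqrt K=o(1)$. Thus $\mathbb Ef(H_i)\ge c\sqrt{K/n}$.

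Given the other blocks, $\sum_if(H_i)$ is affine in $(b_{ik})_i$, with coefficients at most $\omega$ in absolute value. By Lemma E.1 its conditional variance is at most $Cn/K$. The Efron–Stein inequality over blocks gives variance at most $Cn$.

To bound $\Lambda$, subtract from each outcome its conditional mean given the earlier outcomes, and call the resulting $n\times T$ matrix $N$. The subtracted means are common to all users, so $\|\hat\Sigma_\phi\|\le C\|N\|^2/n$. For unit vectors $x$ and $y$, Azuma's inequality shows that $x^\top Ny$ is sub-Gaussian with constant scale. A union bound over $1/4$-nets gives

$$\Pr\{\|N\|>C(\sqrt n+z)\}\le e^{-z^2}\quad(z\ge0).$$

By (3.1), $\Lambda\le C$.

**Part 3.** Use $K=\lfloor(T-1)/m\rfloor$ complete blocks and take $f=Y_T$. In one environment set $Y_T=0$. In the other set $Y_T=\mathbf1\{\sum_kb_k\le0\}$. For a new user the $b_k$ are independent fair signs, so $\theta^\circ$ is zero in the first environment and at least $1/2$ in the second.

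For a trial user the $b_k$ are independent with mean $p\ge c/\sqrt n$. By Hoeffding's inequality, the indicator equals one with probability at most $e^{-Kp^2/2}$. This is at most $n^{-2}$ when $T\ge Cn\log^2n$. The two trials can thus be coupled to give identical data with probability at least $1-1/n$. ∎

### E.3 Proof of Remark 5.1

Let the first outcome $\xi$ be uniform on $\{-1,0,1\}$, and let all later actions have mean $\tanh\bar\xi$. Take $f=\xi^2-2/3$ and $T\sim\sqrt n$. Put

$$\zeta_n=(nT)^{-1/2}\sum_{l}\sum_{t\ge2}(A_{lt}-\tanh\bar\xi).$$

With $h_j=(\xi_j-\bar\xi)/(n-1)$, for $t\ge2$,

$$\lambda_{lt,j}=(A_{lt}-\tanh\bar\xi)h_j+\tfrac12(1-\tanh^2\bar\xi)h_j^2+O(n^{-3}).$$

Therefore, uniformly in $j$,

$$w_j=1-\sqrt\kappa\,\zeta_n\xi_j+\tfrac12\kappa\,\xi_j^2(\zeta_n^2-1)+o_P(n^{-1/2}).$$

We have $\mathbb E\xi f=0$ and $\mathbb E\xi^2f=\mathbb Ef^2=2/9$. The first identity gives $(Lr)_l=O(\sqrt\kappa)$. Also $\hat\theta=O_P(n^{-1/2})$, so $\hat\sigma^2\to2/9$ in probability.

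Conditionally on the $\xi_j$, the variable $\zeta_n$ is asymptotically standard normal. Hence

$$\sqrt n\,\hat\theta/\hat\sigma\Rightarrow\zeta'+(\zeta^2-1)/\sqrt{18},$$

where $\zeta$ and $\zeta'$ are independent standard normals. This limit is not normal. ∎
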